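\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{On the price of off-diagonal decay\\ for the Legendre sum of Kronecker products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Legendre--Galerkin matrix of the Dirichlet Laplacian on a square is a sum of two
Kronecker products. Canuto, Simoncini and Verani bounded the decay of the inverses of such
sums, partly to guide the construction of well-conditioned polynomial bases with nearly
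sparse stiffness matrices. We determine how far this can go. We first show that, after
diagonal scaling, neither the inverse nor the inverse Cholesky factor decays uniformly in
the polynomial degree $n$. We then allow any change of basis that preserves total degree,
and consider two stiffness matrices: that of the Laplacian, and that of a smooth diffusion
coefficient with nonzero gradient at some vertex. We require both to lie within relative
distance $O(w^{-s})$ of matrices that couple only degrees at most $w$ apart, uniformly in
$w$ and $n$. The smallest possible condition number is then of order $1$ for $s\le2$, of
order $n^{s-2}$ for $2\le s\le4$, and of order $n^2$ for $s\ge4$. Explicit bases attain
these orders. In particular, no degree-preserving Riesz basis has exponentially decaying
stiffness matrices for all analytic coefficients, a property on which analyses of
adaptive Legendre--Galerkin methods rely.
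\end{abstract}

\section{Introduction}

The subject of this paper is the symmetric positive definite matrix
\begin{equation}\label{eq:S}
S=M\otimes I+I\otimes M,\qquad M_{ij}=\int_{-1}^1\eta_i\eta_j\,dx,\quad 2\le i,j\le n,
\end{equation}
built on the Babu\v{s}ka--Shen polynomials
\begin{equation}\label{eq:eta}
\eta_i(x)=\int_x^1P_{i-1}=b_{i-1}P_{i-2}(x)-b_iP_i(x),\qquad b_i=(4i^2-1)^{-1/2}.
\end{equation}
Here $P_a$ is the Legendre polynomial of degree $a$ with unit norm in $L^2(-1,1)$, so that
$P_a(1)=\sqrt{a+1/2}$. The matrix $M$ splits by parity into two tridiagonal matrices,
and $S$ represents the Dirichlet Laplacian on $\Omega=(-1,1)^2$ in the basis
$\eta_k=\eta_{k_1}(x)\eta_{k_2}(y)$. We call $|k|=k_1+k_2$ the \emph{degree} of the index
$k=(k_1,k_2)$, and $\|k-m\|_1$ the \emph{mesh distance} between two indices.

Exponential decay of the inverse of a banded positive definite matrix was established in
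\cite{DMS}, and carried over to the inverse Cholesky factor in \cite{BT}. For sums of
Kronecker products, Canuto, Simoncini and Verani \cite{CSV} obtained bounds in the mesh
distance, which explain the oscillating pattern of the entries. The even--even block of
(\ref{eq:S}) is their Example~2.3.\footnote{Statement and equation numbers refer to the
arXiv versions of the cited papers.} Extensions to matrix functions are given in
\cite{BS}, and bounds using finer spectral information in \cite{FSS}. All these estimates
depend on the spectrum. They leave open what remains of the decay for (\ref{eq:S}), whose
condition number is unbounded as $n\to\infty$.

The question matters for an application suggested in \cite[section 3]{CSV}, the design of
quasi-orthogonal polynomial bases. In one dimension the $\eta_i$ are orthonormal in
$H^1_0$, and their stiffness matrices for analytic coefficients decay exponentially
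\cite{CNV}. On the square the $\eta_k$ keep the decay but lose the conditioning: after
diagonal scaling, the condition number is of order $n^2$ \cite{MP}. In \cite{CSV2} the
bounds of \cite{CSV} are used to guide the thresholding of the inverse Cholesky factor
of $S$, which produces a Riesz basis of $H^1_0(\Omega)$. The analyses of adaptive methods
in \cite{CSV2} and \cite{CNSV} rely on exponential decay of the stiffness matrices in
this new basis; see \cite[(2.21)]{CNSV}.

We prove that the two properties are incompatible, and we find the exact trade-off between
them. Let $V_n$ be the space of polynomials of total degree at most $n$ that vanish on
$\partial\Omega$. It is spanned by the $\eta_k$ with
$k\in\cK_n=\{k: k_1,k_2\ge2,\ |k|\le n\}$. A basis $\{\phi_k\}_{k\in\cK_n}$ of $V_n$ is
\emph{graded} if $\{\phi_k\}_{|k|\le D}$ spans $V_D$ for every finite $D\le n$. Thus the
change of basis from the $\eta_k$ is block triangular, and it may be dense. We allow
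$n=\infty$, in which case $V_\infty=H^1_0(\Omega)$ and the basis must be a Riesz basis.
For a coefficient $\nu$ we put
\[
(A_\nu)_{km}=\int_\Omega\nu\,\nabla\phi_k\cdot\nabla\phi_m ,\qquad
\kappa=\operatorname{cond}(A_1).
\]
A matrix $W$ is \emph{$w$-banded} if $W_{km}=0$ whenever the degrees $|k|$ and $|m|$ differ
by more than $w$. Let $E_w(A)$ be the distance, in the spectral norm, from $A$ to the
$w$-banded matrices; it is attained, by weak compactness. We measure decay by
\[
\eps_w=\frac{E_w(A_1)+E_w(A_\nu)}{\|A_1\|},\qquad w=1,2,\dots
\]
Two operators are needed here, since either one alone can be diagonalized by
orthogonalization. Our assumption on the second is
\begin{equation}\label{eq:nu}
\nu\in C^\infty(\overline\Omega),\qquad \nabla\nu\ne0\ \text{ at some vertex of }\Omega ,
\end{equation}
which holds, for instance, for $\nu=2+x$. Our main result, Proposition~\ref{prop:main},
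states that under (\ref{eq:nu}), and for a sufficiently large fixed $\Gamma$, the least
condition number of a graded basis of $V_n$ with $\eps_w\le\Gamma w^{-s}$ for all $w$ is of
order
\begin{equation}\label{eq:phase}
1\quad(0<s\le2),\qquad\quad n^{s-2}\quad(2\le s\le4),\qquad\quad n^2\quad(s\ge4).
\end{equation}
So $w^{-2}$ is the best decay compatible with a bounded condition number. If one asks for
$w^{-4}$ or more, no graded basis beats diagonal scaling by more than a constant factor.

The obstruction is one of the classical compatibility conditions for the Poisson problem
at a right angle \cite{Gr}. It is well known that corner singularities limit polynomial
approximation \cite{BaSu}; the new step is to turn this into a restriction on all graded
bases. The closest work on the constructive side is \cite{CNSV2}, where $S$ is also
analyzed in blocks of equal total degree, in order to prove a saturation property for the
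Laplacian (see \cite{DL} for triangles). We know of no earlier lower bound of the kind
(\ref{eq:phase}), and of no earlier proof of a decay rate, uniform in $n$, for
variable-coefficient stiffness matrices in the orthonormalized basis.

Section~\ref{sec:entries} deals with the entries of $S^{-1}$. The lower bound in
(\ref{eq:phase}) is proved in section~\ref{sec:lower}, and the matching bases are built in
section~\ref{sec:chol}. In section~\ref{sec:gen} we rule out exponential decay for more
general polynomial bases, in every dimension $d\ge2$.

We write $(\cdot,\cdot)$ for the $L^2$ inner product, and $\|\cdot\|$ for the $L^2$,
Euclidean or spectral norm. The positive constants $c,C$ never depend on $n$ or on the
basis, unless stated otherwise.

\section{Decay of the entries of the inverse of $S$}\label{sec:entries}

By (\ref{eq:eta}), the nonzero entries of $M$ are
\begin{equation}\label{eq:M}
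M_{ii}=b_{i-1}^2+b_i^2=\frac{2}{(2i-3)(2i+1)},\qquad M_{i,i+2}=M_{i+2,i}=-b_ib_{i+1}.
\end{equation}
Propositions 2.4 and 3.1 of \cite{CSV} bound the entries of the inverse and of the inverse
Cholesky factor by a multiple of the inverse square root of the mesh distance. One might
hope that, after diagonal scaling, some bound of this type holds with a constant
independent of $n$. This fails whichever decaying function is used.

\begin{proposition}\label{prop:entries}
Let $\bar S=LL^\top$ be the Cholesky factorization of
$\bar S=\operatorname{diag}(S)^{-1/2}S\operatorname{diag}(S)^{-1/2}$, in the lexicographic
ordering or in an ordering by increasing degree. Let $\ell,j\ge2$ be even, with
$2\ell^2\le j\le n$, and put $k=(\ell,j)$, $t=(2\ell,j)$. Then
\[
(\bar S^{-1})_{kt}\ \ge\ (L^{-\top})_{kt}\ \ge\ \frac1{60}.
\]
\end{proposition}

\begin{proof}
The matrix $\bar S$ is positive definite, with unit diagonal and nonpositive off-diagonal
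entries. Hence $L^{-\top}\ge0$ entrywise and $(L^{-\top})_{tt}\ge1$. The first inequality
follows from $\bar S^{-1}=L^{-\top}L^{-1}$.

Let $Y=\operatorname{diag}(S)^{-1/2}L^{-\top}e_t\ge0$. Since $\bar SL^{-\top}=L$, the
vector $SY$ vanishes at the indices that precede $t$. Put $y_i=Y_{(i,j)}$. Discarding the
nonpositive couplings with the other grid lines, we get
$((M+M_{jj}I)y)_i\ge0$ for even $i<2\ell$.

Now let $z_i=i(i-1)/2$ and $x_i=\sqrt{2i-1}\,z_i^2$. Using (\ref{eq:M}) and
$z_{i+2}-z_i=2i+1$, we find for the same $i$
\[
(Mx)_i=\frac1{\sqrt{2i-1}}\Big(\frac{z_i^2-z_{i-2}^2}{2i-3}-\frac{z_{i+2}^2-z_i^2}{2i+1}\Big)
=-2\sqrt{2i-1}.
\]
As $M_{jj}\le2/j^2$ and $z_i\le j$, this gives $((M+M_{jj}I)x)_i\le0$. The vector
$y-(y_{2\ell}/x_{2\ell})x$ vanishes at $2\ell$, and the principal submatrices of
$M+M_{jj}I$ have nonnegative inverses. Therefore
\[
\frac{y_\ell}{y_{2\ell}}\ge\frac{x_\ell}{x_{2\ell}}
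=\sqrt{\frac{2\ell-1}{4\ell-1}}\Big(\frac{\ell-1}{4\ell-2}\Big)^2
\ge\frac1{36}\sqrt{\frac37}>\frac1{60}.
\]
Since $S_{kk}\ge S_{tt}$, we conclude that $(L^{-\top})_{kt}\ge(L^{-\top})_{tt}/60$.
\end{proof}

Entries of order one thus occur at mesh distance of order $\sqrt n$, already in the
even--even block. This concerns one particular basis, and does not exclude that a better
one exists. We turn to that question next.

\section{Lower bounds for all graded bases}\label{sec:lower}

In this section $\nu$ satisfies (\ref{eq:nu}), and constants may depend on $\nu$. The
symmetries of the square preserve graded bases, so we may assume $\nu_x(1,1)\ne0$. We write
\[
\mu=\nu-\nu(1,1),\qquad \mu_1=\nu_x(1,1)(x-1)+\nu_y(1,1)(y-1),\qquad \rho=(1-x)+(1-y),
\]
so that $|\mu|\le C\rho$ and $|\mu-\mu_1|\le C\rho^2$ in $\Omega$. We shall use the inverse
inequalities for polynomials $f$ of degree at most $D\ge1$ on $(-1,1)$ (see, e.g.,
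\cite[chapter 3]{Sch}):
\begin{equation}\label{eq:inv}
\|f'\|\le CD^2\|f\|,\qquad \|f\|_\infty\le CD\|f\|,\qquad \|f'\|_\infty\le D^2\|f\|_\infty .
\end{equation}
The corner enters through the functional
\[
\Lambda g=g_{xx}(1,1)-g_{yy}(1,1).
\]
If a polynomial $p$ vanishes on $\partial\Omega$, then all the pure derivatives
$\partial_x^jp$ and $\partial_y^jp$ vanish at $(1,1)$. Expanding
$\dv(\mu_1\nabla p)=\mu_1\Delta p+\nabla\mu_1\cdot\nabla p$, we obtain
\begin{equation}\label{eq:Lambda}
\Lambda p=0,\qquad\Lambda\Delta p=0,\qquad
\Lambda\dv(\mu_1\nabla p)=(\nu_xp_{xyy}-\nu_yp_{xxy})(1,1).
\end{equation}

The argument has two steps. We first exhibit a Galerkin solution, with data concentrated at
the vertex, a fixed fraction of which lies at higher degrees than the data. We then show
that good conditioning together with fast decay would forbid this.

\begin{proposition}\label{prop:corner}
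There is $N_0$ such that, for every integer $N\ge N_0$, some $u\in V_{10N}$ with
$\|\nabla u\|\le C$ has the following property. If $60N\le n\le\infty$ and $r\in V_n$ solves
\begin{equation}\label{eq:r}
(\nabla r,\nabla v)=(\mu\nabla u,\nabla v)\qquad\text{for all }v\in V_n,
\end{equation}
then $\|\nabla r\|\le CN^{-2}$, and $\|\nabla(r-p)\|\ge cN^{-2}$ for all $p\in V_{12N}$.
\end{proposition}

\begin{proof}
Let $T_N$ be the Chebyshev polynomial, $\xi=N^2(1-x)$, and $F=(1-T_N)/\xi$. This is a
normalized Fej\'er kernel, a polynomial of degree $N-1$ with $F(1)=1$ and
$0\le F\le\min\{1,2/\xi\}$ on $[-1,1]$. From $\xi F'=N^2F-T_N'$ and (\ref{eq:inv}) we get
$|F'|\le N^2\min\{1,2/\xi\}$. The polynomials $f_j=(1+x)\,\xi^jF^5$, $j=1,2$, therefore
satisfy $|f_j|+N^{-2}|f_j'|\le C(1+\xi)^{-3}$. Since $|dx|=N^{-2}|d\xi|$,
\[
\|(1+\xi)^2f_j\|\le CN^{-1},\qquad \|(1+\xi)^2f_j'\|\le CN .
\]
Take $u=f_1(x)f_2(y)\in V_{10N}$. As $\rho\le N^{-2}(1+\xi(x))(1+\xi(y))$, we have
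\begin{equation}\label{eq:peak}
\|\rho^j\nabla u\|\le CN^{-2j},\qquad j=0,1,2 .
\end{equation}
This proves the bound on $\|\nabla u\|$ and, with $v=r$ in (\ref{eq:r}), the one on
$\|\nabla r\|$.

Now let $D=12N$, $p\in V_D$, and $g=\Delta p-\dv(\mu_1\nabla u)$, a polynomial of total
degree at most $D$. We have $f_1'(1)=-2N^2$, $f_2'(1)=0$ and $f_2''(1)=4N^4$. Hence
(\ref{eq:Lambda}) gives $|\Lambda g|=8|\nu_x(1,1)|N^6$, whatever $p$ is. On the other hand
$|\Lambda g|\le CD^6\|g\|$ by (\ref{eq:inv}). It follows that $\|g\|\ge c$.

To obtain a test function from $g$, define a linear map $\cE$ by
\[
\cE P_a=P_a-\frac{P_a(1)}{P_{a+2D}(1)}\,P_{a+2D},\qquad 0\le a\le D .
\]
These polynomials vanish at $\pm1$, are mutually orthogonal, and have norm at most
$\sqrt2$. Thus $v=(\cE\otimes\cE)g$ belongs to $V_{5D}\subset V_n$ and satisfies
$(g,v)=\|g\|^2$ and $\|v\|\le2\|g\|$. By (\ref{eq:inv}), $\|\nabla v\|\le CN^2\|g\|$.
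Integration by parts in (\ref{eq:r}) yields
\[
(\nabla(r-p),\nabla v)=(g,v)+((\mu-\mu_1)\nabla u,\nabla v).
\]
Dividing by $\|\nabla v\|$ and using (\ref{eq:peak}), we get
$\|\nabla(r-p)\|\ge cN^{-2}-CN^{-4}$, which proves the claim for large $N$.
\end{proof}

The second step uses the localization identity
\begin{equation}\label{eq:ims}
\chi A\chi=\tfrac12(\chi^2A+A\chi^2)-\tfrac12[\chi,[\chi,A]],
\end{equation}
known as the IMS formula \cite{CFKS}, together with a Bernstein-type estimate for
commutators of banded matrices, in the spirit of \cite{GK}.

\begin{proposition}\label{prop:master}
Let $N\ge N_0$ and $60N\le n\le\infty$. Every graded basis of $V_n$, scaled so that
$\|A_1\|=1$, satisfies
\begin{equation}\label{eq:master}
\frac c\kappa\ \le\ N^2\eps_N+\frac1{N^2}\Big(1+\sum_{1\le2^j\le N}4^jE_{2^j}(A_1)\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\bu,\br$ be the coefficient vectors of the functions $u,r$ of
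Proposition~\ref{prop:corner}. Then
\[
A_1\br=A_\mu\bu,\qquad \|\bu\|\le C\sqrt\kappa,\qquad \|\br\|\le C\sqrt\kappa\,N^{-2}.
\]
Let $\chi$ be the diagonal matrix whose entries are $0$ for $|k|\le11N$, are $1$ for
$|k|\ge12N$, and are linear in $|k|$ in between. Since the basis is graded, $\bu$ is
supported in $|k|\le10N$, and $(I-\chi)\br$ represents some $p\in V_{12N}$. By
Proposition~\ref{prop:corner} and (\ref{eq:ims}),
\[
cN^{-4}\le\|\nabla(r-p)\|^2=\br^\top\chi A_1\chi\br
=\br^\top\chi^2A_\mu\bu-\tfrac12\br^\top[\chi,[\chi,A_1]]\br .
\]
We have $\br^\top\chi^2W\bu=0$ for every $N$-banded $W$. Moreover
$E_N(A_\mu)\le C\eps_N$, because $A_\mu=A_\nu-\nu(1,1)A_1$. Hence
\begin{equation}\label{eq:pre}
c/\kappa\le N^2\eps_N+\|[\chi,[\chi,A_1]]\| .
\end{equation}

If $W$ is $w$-banded, then
\begin{equation}\label{eq:bern}
\|[\chi,[\chi,W]]\|\le12\,(w/N)^2\|W\| .
\end{equation}
Indeed, grouping the degrees in consecutive intervals of length $w$ makes $W$ block
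tridiagonal. For each block we may subtract a constant from $\chi$ so that
$|\chi|\le w/N$ on its rows and columns. Each of the three block diagonals then
contributes at most $4(w/N)^2\|W\|$.

Let $W_j$ be a best $2^j$-banded approximation of $A_1$, let $2^J\le N<2^{J+1}$, and write
\[
A_1=W_0+\sum_{j=1}^J(W_j-W_{j-1})+(A_1-W_J).
\]
Here $\|W_0\|\le2$ and $\|W_j-W_{j-1}\|\le2E_{2^{j-1}}(A_1)$, and we apply (\ref{eq:bern})
to these terms. The double commutator of the last term has norm at most
$4E_{2^J}(A_1)\le16N^{-2}4^JE_{2^J}(A_1)$. Substituting in (\ref{eq:pre}) gives
(\ref{eq:master}).
\end{proof}

\begin{proposition}\label{prop:lower}
Assume (\ref{eq:nu}).
\begin{enumerate}
\item[i)] Let $s>2$, $\Gamma>0$ and $4\le n<\infty$. If a graded basis of $V_n$ has
$\eps_w\le\Gamma w^{-s}$ for all $w\ge1$, then $\kappa\ge c\,n^{\min\{s-2,\,2\}}$, with
$c>0$ depending only on $\nu$, $s$ and $\Gamma$.
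\item[ii)] Every graded Riesz basis of $H^1_0(\Omega)$ has
$\liminf_{w\to\infty}w^2\eps_w>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Scale the basis so that $\|A_1\|=1$.

i) For $n<60N_0$ it suffices to use $\kappa\ge1$. Otherwise take $N=\lfloor n/60\rfloor$ in
(\ref{eq:master}). The sum is bounded because $s>2$, so $c/\kappa\le N^{2-s}+N^{-2}$.

ii) The sequence $E_w(A_1)$ is nonincreasing. If it has a positive limit, the claim is
obvious. If it tends to zero, so does the second term on the right of (\ref{eq:master}),
and $\liminf N^2\eps_N\ge c/\kappa$.
\end{proof}

These bounds apply all the more to decay in the mesh distance, since a matrix that
vanishes for $\|k-m\|_1>w$ is $w$-banded. For instance, if
$|A_{km}|\le C(1+\|k-m\|_1)^{-t}$ with $t>2$, then summing along rows and columns gives
$E_w(A)=O(w^{2-t})$. By ii), there is no graded Riesz basis in which both $A_1$ and
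$A_\nu$ obey such a bound with $t>4$.

The bases of \cite{CSV2,CNSV} are graded Riesz bases. Hence the exponential bound
\cite[(2.21)]{CNSV} cannot hold in these bases for all analytic coefficients, whatever
threshold is chosen. The operators in \cite{CNSV} include a positive reaction term, but
$A_1$ and $A_{2+x}$ are differences of stiffness matrices of such operators. The Fourier
case and the one-dimensional Legendre case are not affected.

\section{On the bases obtained from the Cholesky factor}\label{sec:chol}

We now show that Proposition~\ref{prop:lower} is sharp. The idea is to carry out only a
fraction $\delta$ of the Gram--Schmidt correction. For $i\ge2$ define $\alpha_i,\beta_i\ge0$ by
\[
\alpha_i^2=b_i^2\,\frac{(i+1)(i+2)}{i(i-1)},\qquad
\beta_i^2=b_{i-1}^2\,\frac{(i-2)(i-3)}{i(i-1)} .
\]
Direct computation gives $\alpha_i^2+\beta_i^2=M_{ii}$,
$\alpha_i\beta_{i+2}=-M_{i,i+2}$, and
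\[
\alpha_i^2-\beta_i^2=\frac4{2i-1}\Big(\frac1{i(i-1)}-\frac1{(2i+1)(2i-3)}\Big)\ge0 .
\]
Thus $M=(R_0-R_1)^\top(R_0-R_1)$, where $R_0e_i=\alpha_ie_i$ and
$R_1e_i=\beta_ie_{i-2}$ (note that $\beta_2=\beta_3=0$). We scale the basis by
\begin{equation}\label{eq:omega}
\hat\eta_k=\eta_k/\omega_k,\qquad \omega_k=(\alpha_{k_1}^2+\alpha_{k_2}^2)^{1/2},\qquad
\tfrac12\le\omega_k\min\{k_1,k_2\}\le2 .
\end{equation}
For $u=\sum\bu_k\hat\eta_k$ we write $|u|_*=\|\bu\|$. Let $\hat S$ be the stiffness matrix
of the Laplacian in the basis $\{\hat\eta_k\}_{k\in\cK_n}$.

\begin{proposition}\label{prop:fact}
For finite $n$ we have $\hat S=(I-H)^\top\Sigma\,(I-H)$, where $\Sigma$ preserves the
degree, $H$ lowers it by two, and
\[
I\le\Sigma\le2I,\qquad \|H\|\le1,\qquad H^n=0 .
\]
\end{proposition}

\begin{proof}
The factorization of $M$ gives $\hat S=(Z_0-Z_1)^\top(Z_0-Z_1)$, where
\[
Z_j=\begin{bmatrix}R_j\otimes I\\ I\otimes R_j\end{bmatrix}\operatorname{diag}(\omega_k)^{-1},
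\qquad j=0,1,
\]
with columns restricted to $\cK_n$. The map $Z_0$ is an isometry and preserves the degree.
The map $Z_1$ lowers the degree by two, and it is a contraction because
$\beta_i\le\alpha_i$. Block elimination by increasing degree gives the stated
factorization, with $\Sigma H=Z_0^\top Z_1$.

The blocks of $\Sigma$ are Schur complements. So, for $\bv$ supported on degree $D$, the
number $\bv^\top\Sigma\bv$ is the minimum of $\|(Z_0-Z_1)\bu\|^2$ over the vectors $\bu$
that differ from $\bv$ only in degrees below $D$. The part of $(Z_0-Z_1)\bu$ of degree $D$
is $Z_0\bv$, so the minimum is at least $\|\bv\|^2$. The choice $\bu=\bv$ shows that it is
at most $2\|\bv\|^2$. Finally $\|H\|\le\|\Sigma^{-1}\|\,\|Z_0^\top Z_1\|\le1$, and $H^n=0$
because $H$ lowers the degree.
\end{proof}

Let $\psi_k=\sum_m((I-H)^{-1})_{mk}\,\hat\eta_m$. These functions have stiffness matrix
$\Sigma$. Hence $\psi_k$ is the component of $\hat\eta_k$ orthogonal to $V_{|k|-1}$ in
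$H^1_0(\Omega)$, and it does not depend on $n$. For $0\le\delta\le1$ we define the graded
basis
\begin{equation}\label{eq:phi}
\phi_k=(1-\delta)\,\hat\eta_k+\delta\,\psi_k .
\end{equation}
Its matrix $A_1$ equals $(I-(1-\delta)H)^\top\Sigma\,(I-(1-\delta)H)$. Summing a Neumann
series, we obtain
\begin{equation}\label{eq:cond}
1\le(A_1)_{kk}\le\|A_1\|\le8,\qquad \kappa\le8\min\{\delta^{-2},n^2\}.
\end{equation}

The decay of $A_\nu$ comes from the following estimate. Its proof, a discrete Caccioppoli
inequality based on the Kronecker structure, is given in the Appendix.

\begin{proposition}\label{prop:reg}
Let $w\ge8$ and $u\in V_D$. Let $v$ be a polynomial that vanishes on $\partial\Omega$ and is
orthogonal to $V_{D+w}$ in $H^1_0(\Omega)$. Then, with an absolute constant $C$,
\[
|(u_x,v)|+|(u_y,v)|\le C\min\big\{w^{-2}\|\nabla u\|,\ w^{-3}|u|_*\big\}\,\|\nabla v\| .
\]
\end{proposition}

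\begin{proposition}\label{prop:upper}
Let $\nu\in C^\infty(\overline\Omega)$ be arbitrary. For all $0\le\delta\le1$, $w\ge1$ and
finite $n$, the basis (\ref{eq:phi}) satisfies
\begin{equation}\label{eq:upper}
E_w(A_\nu)\le C\,(w^{-4}+\delta^2w^{-2}),
\end{equation}
with $C$ depending only on $\nu$. If $\delta=1$, this also holds for $n=\infty$. If
$\delta=0$, then $E_w(A_\nu)\le C_sw^{-s}$ for every $s>0$, with $C_s$ depending only on
$\nu$ and $s$.
\end{proposition}

\begin{proof}
We start with two consequences of the three-term recurrence. Let $\pi$ be a polynomial of
total degree at most $q$. Since $\eta_i$ is a multiple of $(1-x^2)P_{i-1}'$, the product
$x\eta_i$ is a combination of $\eta_{i\pm1}$. So $\pi\eta_m$ involves only the $\eta_k$
with $\|k-m\|_1\le q$. The coefficients are $((\pi\eta_m)_{xy},(\eta_k)_{xy})$, and are
bounded by $C\|\pi\|_{C^2}$. For these indices $\omega_k/\omega_m\le4(1+q)$, by
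(\ref{eq:omega}). Summing along rows and columns, we get
\begin{equation}\label{eq:mult}
|\pi f|_*\le C(1+q)^3\|\pi\|_{C^2}\,|f|_*\qquad(f\in V_D).
\end{equation}
Likewise, (\ref{eq:eta}) and the recurrence for the $P_a$ give
\begin{equation}\label{eq:sparse}
(\pi\nabla\eta_k,\nabla\eta_m)=0\qquad\text{if }\|k-m\|_1>q+2 .
\end{equation}

Suppose first that $\nu$ is a polynomial of total degree at most $q$, and let
$w\ge2q+16$. Let $\bu$ and $\bv$ be unit vectors of finite support, in $|k|\le D$ and in
$|k|>D+w$ respectively. Put $u^0=\sum\bu_k\hat\eta_k$ and $u^1=\sum\bu_k\psi_k$, and define
$v^0,v^1$ from $\bv$ in the same way. Then $u^0,u^1\in V_D$, the function $v^1$ is
orthogonal to $V_{D+w}$, and
\[
|u^0|_*=1,\qquad\|\nabla u^1\|\le\sqrt2,\qquad\|\nabla v^1\|\le\sqrt2 .
\]
The terms containing $v^0$ vanish by (\ref{eq:sparse}), so
\[
\bv^\top A_\nu\bu=\delta(1-\delta)\,(\nu\nabla u^0,\nabla v^1)
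+\delta^2\,(\nu\nabla u^1,\nabla v^1).
\]
For $f\in V_D$ we have $\nu f\in V_{D+q}$, which is orthogonal to $v^1$. Therefore
\[
(\nu\nabla f,\nabla v^1)=-(f\nabla\nu,\nabla v^1)=((\nu_xf)_x+(\nu_yf)_y,\,v^1).
\]
We apply Proposition~\ref{prop:reg} to $\nu_xf$ and $\nu_yf$, with $D+q$ and $w-q\ge w/2$
in place of $D$ and $w$. For $f=u^0$ we use its second bound and (\ref{eq:mult}). For
$f=u^1$ we use its first bound and Poincar\'e's inequality. Since
$\delta w^{-3}\le w^{-4}+\delta^2w^{-2}$, the result is
\[
|\bv^\top A_\nu\bu|\le\tau_w:=C(1+q)^3\|\nu\|_{C^3}\,(w^{-4}+\delta^2w^{-2}).
\]

Now group the degrees in intervals of length $w$. The block tridiagonal part of $A_\nu$ is
$2w$-banded. The two block diagonals at distance $i+1\ge2$ from the main one have norm at
most $\tau_{iw}$ each. Hence $E_{2w}(A_\nu)\le2\sum_{i\ge1}\tau_{iw}\le C\tau_w$. For
bandwidths below $4q+32$ we use $\|A_\nu\|\le8\|\nu\|_\infty$ instead. Altogether, for all
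$w\ge1$ and with an absolute constant,
\[
E_w(A_\nu)\le C(1+q)^4\|\nu\|_{C^3}\,(w^{-4}+\delta^2w^{-2}).
\]

For smooth $\nu$, let $\nu_q$ collect the terms of total degree $q$ in its Chebyshev
series. Then $\|\nu_q\|_{C^3}$ decays faster than any power of $q$. As $E_w$ is a
continuous seminorm, summation over $q$ proves (\ref{eq:upper}). If $\delta=1$ and
$n=\infty$, the $\psi_k$ form a Riesz basis by Proposition~\ref{prop:fact} and the density
of $\bigcup_DV_D$, and the proof is unchanged. If $\delta=0$, then (\ref{eq:sparse}) gives
$E_w(A_\nu)\le8\sum_{q>w-2}\|\nu_q\|_\infty$, which implies the last claim.
\end{proof}

We can now state the main result.

\begin{proposition}\label{prop:main}
Assume (\ref{eq:nu}) and let $s>0$. There is $\Gamma_0=\Gamma_0(\nu,s)$ such that the
following holds for each $\Gamma\ge\Gamma_0$. For $4\le n<\infty$, let $\kappa_n$ be the
infimum of $\kappa$ over the graded bases of $V_n$ with $\eps_w\le\Gamma w^{-s}$ for all
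$w\ge1$. Then
\[
c\,n^{\theta}\le\kappa_n\le64\,n^{\theta},\qquad\theta=\min\{\max\{s-2,0\},2\},
\]
where $c>0$ depends only on $\nu$, $s$ and $\Gamma$. The same is true if the bases are
also required to satisfy $\|\nabla\phi_k\|=1$.
\end{proposition}

\begin{proof}
The lower bound is trivial for $s\le2$, and is Proposition~\ref{prop:lower}(i) for $s>2$.
For the upper bound we use (\ref{eq:phi}), with $\delta=1$ if $s\le2$, with
$\delta=n^{1-s/2}$ if $2<s<4$, and with $\delta=0$ if $s\ge4$. By (\ref{eq:cond}),
$\kappa\le8n^\theta$. We apply Proposition~\ref{prop:upper} to the coefficients $1$ and
$\nu$. In the middle range $w^{-4}+\delta^2w^{-2}\le2w^{-s}$ for $w\le n$, while $\eps_w=0$
for $w>n$. In the other two ranges the required decay is immediate. Finally, by
(\ref{eq:cond}), normalizing the $\phi_k$ multiplies $\kappa$ by at most $8$, does not
increase $E_w$, and keeps $\|A_1\|\ge1$.
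\end{proof}

\begin{example}
Consider the Gram--Schmidt basis of \cite{CSV2}, whose coefficients are the columns of the
inverse Cholesky factor in the ordering by degree. Here $A_1=I$. Since $\Sigma\ge I$, this
basis is obtained from $\{\psi_k\}$ by a degree-preserving matrix of norm at most one.
Propositions~\ref{prop:lower}(ii) and \ref{prop:upper} then give, for $n=\infty$ and every
$\nu$ satisfying (\ref{eq:nu}),
\[
c\,w^{-2}\le E_w(A_\nu)\le C\,w^{-2},\qquad w\ge1 .
\]
For $\nu=2+x$ the stiffness matrix of the $\eta_k$ is $3$-banded. After orthonormalization,
approximating it to accuracy $\epsilon$ requires a bandwidth of order $\epsilon^{-1/2}$.
\end{example}

\section{More general settings}\label{sec:gen}

The proofs in section~\ref{sec:lower} use only that the space contains $V_{60N}$, and that
the basis functions with $|k|\le D$ span $V_D$ for $D\le12N$. So
Proposition~\ref{prop:lower}(i) also holds on the full tensor grid of (\ref{eq:S}), for
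bases that are graded up to degree $n$.

If the aim is only to exclude exponential decay, much less than grading is needed, and the
dimension plays no role. We use Jaffard's theorem \cite{Ja}: if $\cK\subset\mathbb Z^d$, and
$A$ is invertible on $\ell^2(\cK)$ with
\begin{equation}\label{eq:exp}
|A_{km}|\le Ce^{-\gamma\|k-m\|_1}\qquad\text{for some }C,\gamma>0,
\end{equation}
then $A^{-1}$ also satisfies (\ref{eq:exp}), with other constants.

\begin{proposition}\label{prop:general}
Let $d\ge2$ and $\cK\subset\mathbb Z^d$. Let $\{\phi_k\}_{k\in\cK}$ be a Riesz basis of
$H^1_0((-1,1)^d)$ made of polynomials whose degrees grow at most like a power of
$1+\|k\|_1$. Assume that $u=\prod_{i=1}^d(1-x_i^2)$ is a finite linear combination of the
$\phi_k$. Then, for $\nu=2+x_1$, the matrices $A_1$ and $A_\nu$ do not both satisfy
(\ref{eq:exp}).
\end{proposition}

\begin{proof}
Suppose that they do, and let $r\in H^1_0$ solve $\Delta r=\dv(\nu\nabla u)$. Its coefficient
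vector $A_1^{-1}A_\nu\bu$ decays exponentially, by Jaffard's theorem. Truncating the
expansion gives polynomials $p_D\in H^1_0$, of total degree at most $D$, with
$\|\nabla(r-p_D)\|=o(D^{-8})$.

Let $g=\Delta p_D-\dv(\nu\nabla u)$. We write $(x,y)=(x_1,x_2)$, and use a bar for
integration in $x_3,\dots,x_d$. The terms of $\bar g$ that come from derivatives in these
last variables vanish on $\partial\Omega$, so $\Lambda$ annihilates them. By
(\ref{eq:Lambda}),
\[
\Lambda\bar g=-\bar u_{xyy}(1,1)=-4\,(4/3)^{d-2}.
\]
Hence $\|g\|\ge cD^{-6}$ for large $D$, by (\ref{eq:inv}). Testing with
$\cE^{\otimes d}g$, as in Proposition~\ref{prop:corner}, gives
$\|\nabla(r-p_D)\|\ge cD^{-8}$, a contradiction.
\end{proof}

\section{Conclusions}

For the Legendre sum of Kronecker products, the decay bounds of \cite{CSV} have no
counterpart that is uniform in the degree, and a graded change of basis can trade
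conditioning for decay only at the rate (\ref{eq:phase}). Under assumption (\ref{eq:nu}),
the best decay for a graded Riesz basis is $w^{-2}$, and the Gram--Schmidt basis attains it.

Some cases are not settled here. Our lower bounds hold both in the degree distance and in
the mesh distance. The upper bounds hold in both for $s\ge4$, by (\ref{eq:sparse}), but for
$s<4$ we have proved them only in the degree distance. We have not determined the
trade-off for $d\ge3$, or for coefficients whose gradient vanishes at all four vertices.
Our results concern decay in a basis, and place no restriction on multilevel
preconditioners for $S$ such as those of \cite{Be}.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
By symmetry it suffices to estimate $(u_x,v)$. Let $B$ be the infinite matrix whose columns
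hold the Legendre coefficients of the $\eta_i$. Its rows are indexed by $a\ge0$, its columns
by $i\ge2$, and its nonzero entries are $B_{i-2,i}=b_{i-1}$ and $B_{ii}=-b_i$. Here $M$
denotes the infinite matrix $B^\top B$, and we set $\widetilde M=BB^\top$. All the arrays
below have finite support. We write $\|Y\|_F$ for the Frobenius norm, $\|Y\|_{\le K}$ for
the Frobenius norm of the entries $Y_{aj}$ with $a+j\le K$, and $\circ$ for the entrywise
product.

\smallskip
\emph{Step 1: a Caccioppoli inequality.} Let $Q$ be $B$ or $B^\top$, and put
$\cL Y=\widetilde MY+YQ^\top Q$. For an integer $h\ge1$ let $\sigma_{aj}=h+\min\{a,j\}$.
We claim that, if $(\cL Y)_{aj}=0$ for $a+j\le K$, then
\begin{equation}\label{eq:cacc}
\|\sigma\circ(YQ^\top)\|_{\le K-h}\le\frac Ch\,\|Y\|_{\le K+2}.
\end{equation}
For integers $a,j\ge0$ define the weight
\[
\zeta_{aj}=\min\{|a^2-a'^2|+|j^2-j'^2|\ :\ a',j'\in\mathbb Z_{\ge0},\ a'+j'>K\}.
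\]
It vanishes for $a+j>K$, and
\[
|\zeta_{a+2,j}-\zeta_{aj}|\le4(a+1),\qquad|\zeta_{a,j+2}-\zeta_{aj}|\le4(j+1).
\]
The operator $\cL$ is symmetric. Its off-diagonal entries join $(a,j)$ to $(a+2,j)$, with
size at most $C(a+1)^{-2}$, and to $(a,j+2)$, with size at most $C(j+1)^{-2}$. We apply
(\ref{eq:ims}) with $\chi=\zeta$ and $A=\cL$. Since $\zeta^2\circ\cL Y=0$ and
$\widetilde M\ge0$, we obtain
\[
\|(\zeta\circ Y)Q^\top\|_F^2\le\langle\zeta\circ Y,\cL(\zeta\circ Y)\rangle
=-\frac12\sum_{k,m}\cL_{km}(\zeta_k-\zeta_m)^2\,Y_kY_m\le C\|Y\|_{\le K+2}^2 ,
\]
where $k$ and $m$ run over pairs of indices. Next, the $(a,j)$ entry of
$\zeta\circ(YQ^\top)-(\zeta\circ Y)Q^\top$ is
\[
\sum_{j'=j\pm2}(\zeta_{aj}-\zeta_{aj'})\,Q_{jj'}\,Y_{aj'} .
\]
The factors multiplying $Y_{aj'}$ are bounded, because $|Q_{jj'}|\le C/(j+1)$, and they
vanish unless $a+j'\le K+2$. It follows that
$\|\zeta\circ(YQ^\top)\|_F\le C\|Y\|_{\le K+2}$.

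Finally, if $a+j\le K-h$ and $a'+j'>K$, then $a'>a+h/2$ or $j'>j+h/2$. Hence
$\zeta_{aj}\ge h\,\sigma_{aj}/4$ for $a+j\le K-h$, and (\ref{eq:cacc}) follows.

\smallskip
\emph{Step 2: two applications of (\ref{eq:cacc}).} Write $v=\sum X_{k_1k_2}\eta_k$. The
orthogonality of $v$ to $V_{D+w}$ says that the Lyapunov expression $MX+XM$ vanishes for
$k_1+k_2\le D+w$. Put
\[
Y_1=BX,\qquad Y_2=Y_1B^\top,\qquad Y_3=Y_2B .
\]
Then $\|Y_1\|_F=\|v_y\|$, $(Y_2)_{aj}=(v,P_a(x)P_j(y))$ and
$(Y_3)_{aj}=(v,P_a(x)\eta_j(y))$. Moreover
\begin{align*}
\widetilde MY_1+Y_1M&=B(MX+XM)&&\text{vanishes for }a+j\le D+w-2,\\
\widetilde MY_2+Y_2\widetilde M&=B(MX+XM)B^\top&&\text{vanishes for }a+j\le D+w-4 .
\end{align*}
Let $h=\lfloor w/4\rfloor$, so that $2h+4\le w$. We use (\ref{eq:cacc}) with $Y=Y_1$, $Q=B$
and $K=D+w-2$. Since $\sigma\ge h$, this gives
\begin{equation}\label{eq:Y2}
\|Y_2\|_{\le D+h+2}\le Ch^{-2}\|\nabla v\| .
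\end{equation}
The Legendre expansion of $u_x$ has total degree less than $D$. Hence
$|(u_x,v)|\le\|u_x\|\,\|Y_2\|_{\le D}\le Cw^{-2}\|\nabla u\|\,\|\nabla v\|$, which is the
first bound.

We then use (\ref{eq:cacc}) with $Y=Y_2$, $Q=B^\top$ and $K=D+h$. Together with
(\ref{eq:Y2}), it gives $\|\sigma\circ Y_3\|_{\le D}\le Ch^{-3}\|\nabla v\|$. For
$u=\sum\bu_k\hat\eta_k$ we have
\[
(u_x,v)=-\sum_{|k|\le D}\bu_k\,\omega_k^{-1}\,(Y_3)_{k_1-1,k_2},
\]
and $\omega_k^{-1}\le2\min\{k_1,k_2\}\le2\sigma_{k_1-1,k_2}$ by (\ref{eq:omega}). The
Cauchy--Schwarz inequality now yields $|(u_x,v)|\le Cw^{-3}|u|_*\|\nabla v\|$.
\end{proof}

\end{document}
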